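\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{proposition}{{\bf Proposition}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\Aave}{A^{\text{ave}}}
\newcommand{\Ap}{A^{\text{p}}}

\begin{document}

\title{Deterministic Service Maximizes Average Age of Information in Every Preemptive LCFS M/G/$c$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among service time distributions with a given mean, deterministic service is known to give the largest average age of information in two systems: the preemptive last come first serve (LCFS) M/G/1 queue and the infinite server queue. We consider preemptive LCFS with any number of servers. The servers may have unequal speeds, with fresher packets on faster servers. Under Poisson generation, we prove that deterministic service makes the stationary age stochastically largest at every load. It also maximizes the average age under renewal generation with a non-increasing inter-generation density. These results hold although, with $2\le c<\infty$ identical servers, more variable service can increase the average age. For periodic generation and $c$ identical servers at load $\rho<c$, we find the exact worst case average age, and show that determinacy attains it if and only if $\rho\le c-1$. Peak age behaves differently. With Poisson generation and identical servers, determinacy is the worst case only for $c=1$, and for the M/G/$\infty$ queue we find the worst distribution explicitly.
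\end{abstract}

\section{Introduction}
\label{sec:intro}
A remote monitor or controller acts on the most recent update it has received. Age of information (AoI) is the time since that update was generated. Following~\cite{kaul}, it has been studied in many queueing systems; see~\cite{survey} for a survey. A designer often knows the mean service time of an update, but not its distribution. It is then useful to know which distribution is the worst, since its age is a guarantee for all the others.

Talak, Karaman, and Modiano~\cite{tkm} showed that the answer can be the opposite of what queueing intuition suggests. Deterministic service maximizes the peak and average age in the preemptive last come first serve (LCFS) M/G/1 queue~\cite[Theorem 5]{tkm}. It also maximizes the average age in the G/G/$\infty$ queue~\cite[Theorem 7]{tkm}. In both queues, heavy tailed service approaches the smallest possible average age. The same two systems underlie the later work~\cite{tm}.

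The single server effect had been observed for gamma distributed service in~\cite{najm}. Inoue et al.~\cite[Corollary 31]{inoue} proved, independently of~\cite{tkm}, that the average age of the preemptive M/G/1 queue decreases as the service time grows in the convex order. Age expressions and bounds for one server with general inter-generation times appear in~\cite{soysal}. The age distribution with infinitely many servers was derived in~\cite{inoue_inf}. For Poisson generation, that formula and Jensen's inequality show that determinacy is stochastically the worst case.

Less is known between these two ends. For several servers and exponential service, preemptive LCFS is age optimal~\cite{bedewy}, and its average age was computed in~\cite{yates}. To our knowledge, the worst service time distribution has not been identified for any finite number $c\ge2$ of servers. The convex order does not settle the question: we show that for each such $c$, more variable service can \emph{increase} the average age.

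In this work, we prove that determinacy is nevertheless the worst case. Our main result, Theorem~\ref{thm:main}, strengthens the average age statement of~\cite[Theorem 5]{tkm} in three ways. It allows any number of servers, with any speeds, provided fresher packets use faster servers. Under Poisson generation, it compares the entire age distribution. For the average age, it also covers every non-increasing inter-generation density. The proof is a change of variables that shortens the inter-generation times. Under the same assumptions, it shows that the average age under Pareto service decreases as the tail gets heavier, a trend seen numerically in~\cite{tkm}.

We then examine the limits of this result. With finitely many servers, some assumption on the generation process is needed, and we find the exact load at which the conclusion fails for periodic generation. For peak age under Poisson generation, the conclusion fails as soon as there are two identical servers. The optimization of peak age with infinitely many servers was left open in~\cite{tkm}, and we solve it for Poisson generation. We also settle the one first come first serve (FCFS) case left undecided in~\cite{tkm}.

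Section~\ref{sec:age} defines the age metrics, and Section~\ref{sec:fcfs} treats the FCFS queue. Section~\ref{sec:lcfs} contains the main result. Peak age is studied in Section~\ref{sec:peak}, and Section~\ref{sec:conclusion} concludes.

\section{Age of Information}
\label{sec:age}
Packets are generated by a stationary renewal process on the real line. The inter-generation time $X$ is positive, with mean $1/\lambda$ and a finite second moment. The service times are i.i.d.\ copies of a random variable $S\ge0$ with mean $1/\mu\in(0,\infty)$, and are independent of the generation process. We write $\rho=\lambda/\mu$, $\Fb_X=1-F_X$, $\Fb_S=1-F_S$, and
\begin{equation}\nonumber
G_S(y)=\EX{\min(S,y)}=\int_0^y\Fb_S(s)\,ds.
\end{equation}
The function $G_S$ is concave and non-decreasing, with $G_S(y)\le\min(y,1/\mu)$.

The age $A(t)$ is $t$ minus the latest generation time among the packets delivered by time $t$. We work in steady state and write $A=A(0)$, so that the average age is $\Aave=\EX{A}$. A subscript $S$ indicates the service time in use. The subscript D stands for deterministic service, $S=1/\mu$.

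A packet is \emph{informative} if it is delivered before every packet generated after it. The peak age $\Ap$ is the long run average of the values of $A(t)$ just before informative deliveries. Each peak is the delay of the informative packet, plus the time between its generation and that of the previous informative packet. Over $n$ consecutive packets, the latter times sum to $(1+o(1))n/\lambda$. Let $R$ be the delay of a typical packet, and $I$ the event that it is informative. When $\pr{I}>0$, the ergodic theorem gives
\begin{equation}\label{eq:peak}
\Ap=\frac{1/\lambda+\EX{R\,\mathbb{I}_I}}{\pr{I}}.
\end{equation}

\section{FCFS Queues}
\label{sec:fcfs}
For the FCFS M/G/1 queue with $\rho<1$, it is known~\cite[Theorem 17]{inoue} that
\begin{equation}\label{eq:fcfs}
\Aave_S=\frac1\mu+\frac{1-\rho}{\lambda\EX{e^{-\lambda S}}}+\frac{\lambda\EX{S^2}}{2(1-\rho)}.
\end{equation}
Variability lowers the second term and raises the third. It was suggested in~\cite{tkm} that the second term may prevail at low load. We show that it never does.
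\begin{framed}
\begin{theorem}\label{thm:fcfs}
For the FCFS M/G/1 queue with $\rho<1$, deterministic service is the unique minimizer of the average age among service times with mean $1/\mu$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
We may assume that the variance $\sigma^2$ of $S$ is finite. The second derivative of $e^{-\lambda s}$ is at most $\lambda^2$ on $s\ge0$. A Taylor expansion at $1/\mu$ therefore gives $\EX{e^{-\lambda S}}\le e^{-\rho}+\lambda^2\sigma^2/2$. By convexity of the reciprocal, $1/\EX{e^{-\lambda S}}\ge e^{\rho}-e^{2\rho}\lambda^2\sigma^2/2$. From~\eqref{eq:fcfs},
\begin{equation}\nonumber
\Aave_S-\Aave_{\text{D}}\ge\frac{\lambda\sigma^2}{2(1-\rho)}\left[1-(1-\rho)^2e^{2\rho}\right].
\end{equation}
The bracket is positive because $0<1-\rho<e^{-\rho}$.
\end{IEEEproof}

\section{LCFS Queues}
\label{sec:lcfs}
Consider servers with speeds
\begin{equation}\label{eq:speeds}
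1=r_1\ge r_2\ge r_3\ge\cdots\ge0.
\end{equation}
At every instant, the $j$th freshest packet in the system is served at speed $r_j$. A packet is delivered once it has accumulated its service time. The queue with $c$ \emph{identical servers} has $r_j=\ind{j\le c}$, and we denote it G/G/$c$. The cases $c=1$ and $c=\infty$ are the two systems of~\cite{tkm}.

A packet is affected only by packets generated after it, so the age is well defined at every load. With identical servers, a preempted packet can resume only after a fresher one is delivered. Discarding preempted packets would therefore not change the age.

We first derive an expression for the age. Number the packets backward from time $0$, so that packet $i$ is generated at time $-T_i$ and has service time $S_i$. Put $T_0=0$ and $\xi_i=T_i-T_{i-1}$. The $\xi_i$ are independent. The first has density $\lambda\Fb_X$, and the others are distributed as $X$. For a sequence $x=(x_1,x_2,\ldots)$, define
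\begin{equation}\label{eq:Y}
a_i(x)=\sum_{l=1}^{i-1}r_{i-l+1}x_l,\qquad Y_i(x)=a_i(x)+x_i.
\end{equation}
With $c$ identical servers, $Y_i(x)$ is the sum of the last $\min(i,c)$ terms among $x_1,\ldots,x_i$.
\begin{framed}
\begin{lemma}\label{lem:age}
We have $A=T_N$, where $N=\inf\{i\ge1:S_i\le Y_i(\xi)\}$ and $T_\infty=\infty$. For every non-decreasing $\phi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:series}
\EX{\phi(A)}=\EX{\phi(T_1)}+\sum_{n\ge1}\EX{\widehat\phi(T_n)\prod_{i=1}^n\Fb_S\big(Y_i(\xi)\big)},
\end{equation}
where $\widehat\phi(t)=\EX{\phi(t+X)-\phi(t)}$ and $\phi(\infty)=\lim_{t\to\infty}\phi(t)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Suppose that none of the packets $1,\ldots,i-1$ is delivered by time $0$. For $l\le i$, packet $i$ is then the $(i-l+1)$th freshest packet during $(-T_l,-T_{l-1})$, for as long as it is present. The service available to it by time $0$ is thus $Y_i(\xi)$, and it is delivered if and only if $S_i\le Y_i(\xi)$. Hence $N$ is the freshest delivered packet. Now write
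\begin{equation}\nonumber
\phi(T_N)=\phi(T_1)+\sum_{n\ge1}\left[\phi(T_n+\xi_{n+1})-\phi(T_n)\right]\ind{N>n},
\end{equation}
and condition the $n$th term on $\xi_1,\ldots,\xi_n$.
\end{IEEEproof}

\subsection{The Worst Case Service}
We now state the main result.
\begin{framed}
\begin{theorem}\label{thm:main}
Consider the preemptive LCFS queue with any speeds~\eqref{eq:speeds}, any rates $\lambda$ and $\mu$, and any service time $S$ with mean $1/\mu$.
\begin{enumerate}
\item If the generation process is Poisson, then
\begin{equation}\nonumber
\pr{A_S>t}\le\pr{A_{\text{D}}>t}\quad\text{for all }t\ge0.
\end{equation}
\item If $X$ has a non-increasing density on $(0,\infty)$, then $\EX{\phi(A_S)}\le\EX{\phi(A_{\text{D}})}$ for every non-decreasing concave $\phi\ge0$. Moreover,
\begin{equation}\label{eq:gap}
\Aave_S+\Big(\EX{\min(X,1/\mu)}-\EX{\min(X,S)}\Big)\le\Aave_{\text{D}}.
\end{equation}
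\end{enumerate}
\end{theorem}
\end{framed}
The term in parentheses is non-negative by Jensen's inequality. For Poisson generation it equals $(\EX{e^{-\lambda S}}-e^{-\rho})/\lambda$, so deterministic service is then the only maximizer of the average age.

We prove the theorem by comparing the series~\eqref{eq:series} term by term. The comparison applies to more general pairs of service times. Write $\St\preceq S$ if
\begin{equation}\label{eq:order}
G_S=G_{\St}\circ\psi
\end{equation}
for some concave, non-decreasing $\psi$ on $[0,\infty)$ with $0\le\psi(y)\le y$. For positive service times with equal means, this is the convex transform order between the equilibrium distributions, an order studied in reliability theory~\cite{fp}. Choosing $\psi=G_S$ shows that
\begin{equation}\label{eq:Dmin}
1/\mu\preceq S\quad\text{for every $S$ with mean $1/\mu$.}
\end{equation}

\begin{framed}
\begin{lemma}\label{lem:transport}
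Let $\St\preceq S$, and let $W:[0,\infty)^n\to[0,\infty]$ be Borel and non-increasing in each coordinate. For any speeds~\eqref{eq:speeds},
\begin{equation}\label{eq:transport}
\int_{[0,\infty)^n}W(x)\prod_{i=1}^n\Fb_S\big(Y_i(x)\big)\,dx\le\int_{[0,\infty)^n}W(u)\prod_{i=1}^n\Fb_{\St}\big(Y_i(u)\big)\,du.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
We construct a triangular map $x\mapsto u$, of the kind introduced by Rosenblatt~\cite{rosenblatt} and Knothe~\cite{knothe}. The main task is to show that each coordinate of the map can be defined.

\textbf{1. A telescoping bound:} Fix $x$, and put
\begin{equation}\nonumber
v_i=\psi\big(a_i(x)+x_i\big)-\psi\big(a_i(x)\big).
\end{equation}
By concavity, $0\le v_i\le\psi(x_i)\le x_i$. We claim that
\begin{equation}\label{eq:key}
a_i(v)\le\psi\big(a_i(x)\big)\quad\text{for all }i\le n.
\end{equation}
Fix $i$, and let $p_l=\sum_{k=1}^lr_{i-k+1}x_k$ for $0\le l<i$. Thus $p_0=0$ and $p_{i-1}=a_i(x)$. Take $1\le l<i$, and write $r=r_{i-l+1}\in[0,1]$. Since the speeds are non-increasing, $p_{l-1}\le a_l(x)$. Using the concavity of $\psi$ twice,
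\begin{equation}\nonumber
r\,v_l\le r\left[\psi(p_{l-1}+x_l)-\psi(p_{l-1})\right]\le\psi(p_{l-1}+rx_l)-\psi(p_{l-1})=\psi(p_l)-\psi(p_{l-1}).
\end{equation}
Summing over $l$ gives~\eqref{eq:key}.

\textbf{2. The map:} Given $u_1,\ldots,u_{i-1}$, let $u_i$ be the least non-negative solution of
\begin{equation}\label{eq:map}
G_{\St}\big(a_i(u)+u_i\big)-G_{\St}\big(a_i(u)\big)=G_S\big(a_i(x)+x_i\big)-G_S\big(a_i(x)\big).
\end{equation}
We show by induction that $u_i$ exists and that $u_i\le v_i$. If $u_l\le v_l$ for all $l<i$, then $a_i(u)\le a_i(v)\le\psi(a_i(x))$ by~\eqref{eq:key}. The concavity of $G_{\St}$ and~\eqref{eq:order} give
\begin{align}
G_{\St}\big(a_i(u)+v_i\big)-G_{\St}\big(a_i(u)\big)&\ge G_{\St}\big(\psi(a_i(x))+v_i\big)-G_{\St}\big(\psi(a_i(x))\big)\nonumber\\
&=G_S\big(a_i(x)+x_i\big)-G_S\big(a_i(x)\big).\nonumber
\end{align}
By continuity,~\eqref{eq:map} has a least solution in $[0,v_i]$. We obtain a Borel map $u(x)$, in which $u_i\le x_i$ and $u_i$ depends only on $x_1,\ldots,x_i$.

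\textbf{3. Change of variables:} Fix $x_1,\ldots,x_{i-1}$, and hence $u_1,\ldots,u_{i-1}$. Consider the finite, atomless measures
\begin{equation}\nonumber
\nu(ds)=\Fb_S\big(a_i(x)+s\big)\,ds,\qquad\widetilde\nu(ds)=\Fb_{\St}\big(a_i(u)+s\big)\,ds
\end{equation}
on $[0,\infty)$. Equation~\eqref{eq:map} reads $\widetilde\nu[0,u_i]=\nu[0,x_i]$. It has a solution for every $x_i$, so the total masses satisfy $|\nu|\le|\widetilde\nu|$. Let $Q$ be the quantile function of $\widetilde\nu$. For any Borel $H\ge0$,
\begin{equation}\label{eq:onedim}
\int H(u_i)\,\nu(dx_i)=\int_0^{|\nu|}H(Q(z))\,dz\le\int_0^{|\widetilde\nu|}H(Q(z))\,dz=\int H\,d\widetilde\nu.
\end{equation}
Define $H_n=W$ and
\begin{equation}\nonumber
H_{i-1}(u_1,\ldots,u_{i-1})=\int_0^\infty H_i(u_1,\ldots,u_{i-1},s)\,\Fb_{\St}\big(a_i(u)+s\big)\,ds.
\end{equation}
The constant $H_0$ is the right side of~\eqref{eq:transport}. By~\eqref{eq:onedim},
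\begin{equation}\label{eq:step}
\int_0^\infty H_i\big(u_1(x),\ldots,u_i(x)\big)\,\Fb_S\big(Y_i(x)\big)\,dx_i\le H_{i-1}\big(u_1(x),\ldots,u_{i-1}(x)\big).
\end{equation}
Since $u(x)\le x$ coordinatewise, $W(x)\le H_n(u(x))$. Insert this bound on the left side of~\eqref{eq:transport}, and apply~\eqref{eq:step} for $i=n,n-1,\ldots,1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $f_X$ be the density of $X$, and write $|x|=x_1+\cdots+x_n$. The term $\EX{\phi(T_1)}$ in~\eqref{eq:series} does not involve the service times. The $n$th term of the series is the left side of~\eqref{eq:transport}, with
\begin{equation}\nonumber
W(x)=\widehat\phi(|x|)\,\lambda\Fb_X(x_1)\prod_{i=2}^nf_X(x_i).
\end{equation}
By~\eqref{eq:Dmin} and Lemma~\ref{lem:transport}, it is enough to check that $W$ is non-increasing.

For part 1, take $\phi(a)=\ind{a>t}$. Then $\widehat\phi(s)=e^{-\lambda(t-s)}\ind{s\le t}$, and $W(x)=\lambda^ne^{-\lambda t}\ind{|x|\le t}$ is non-increasing.

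For part 2, the concavity of $\phi$ makes $\widehat\phi$ non-increasing. Every factor of $W$ is then non-increasing. Finally, for $\phi(a)=a$ we have $\widehat\phi=1/\lambda$, and the term $n=1$ equals $\int_0^\infty\Fb_X(x)\Fb_S(x)\,dx=\EX{\min(X,S)}$. Keeping this term, and applying the lemma to the terms $n\ge2$, gives~\eqref{eq:gap}.
\end{IEEEproof}

Theorem~\ref{thm:main} turns any bound for deterministic service into a bound for all service time distributions. We give one example.
\begin{framed}
\begin{corollary}\label{cor:bound}
Let $K$ be a Poisson random variable with mean $\rho$. For the preemptive LCFS M/G/$c$ queue with $c<\infty$,
\begin{equation}\nonumber
\Aave_S\le\Aave_{\text{D}}\le\frac1\lambda+\frac1\mu+\frac c\lambda\,\frac{\pr{K>c}}{\pr{K<c}}.
\end{equation}
\end{corollary}
\end{framed}
\begin{IEEEproof}
Split $\xi_1,\xi_2,\ldots$ into consecutive blocks of length $c$. Call a block short if its sum is less than $1/\mu$. A block is short with probability $\pr{K\ge c}$, and $\EX{T_c\ind{T_c<1/\mu}}=(c/\lambda)\pr{K>c}$. The initial run of short blocks therefore has mean total length $(c/\lambda)\pr{K>c}/\pr{K<c}$.

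In the next block, let $i$ be the first index at which the partial sum of the block reaches $1/\mu$. By memorylessness, this partial sum has mean $1/\mu+1/\lambda$. Since $Y_i(\xi)\ge1/\mu$, Lemma~\ref{lem:age} gives $A_{\text{D}}\le T_i$.
\end{IEEEproof}
The bound equals $e^\rho/\lambda$ at $c=1$, and tends to $1/\lambda+1/\mu$ as $c\to\infty$. These are the two worst case values in~\cite{tkm}.

\subsection{Heavy Tailed Service}
Lemma~\ref{lem:transport} also ranks random service times. The Pareto distribution with shape $\alpha>1$ and mean $1/\mu$ has $\Fb_S(s)=\min\{1,(\theta/s)^\alpha\}$, where $\theta=(\alpha-1)/(\alpha\mu)$. The mean residual life of $S$ is the function $y\mapsto\EX{S-y\mid S>y}$.
\begin{framed}
\begin{theorem}\label{thm:order}
Let $\St\preceq S$, and let the speeds satisfy~\eqref{eq:speeds}. Under Poisson generation, $\pr{A_S>t}\le\pr{A_{\St}>t}$ for all $t$. If $X$ has a non-increasing density, then $\Aave_S\le\Aave_{\St}$. For positive service times with the same mean, $\St\preceq S$ holds in each of the following cases:
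\begin{enumerate}
\item $S$ and $\St$ are Pareto, and $S$ has the smaller shape parameter.
\item $\St$ is exponential, and $S$ has a non-decreasing mean residual life.
\item $S$ is exponential, and $\St$ has a non-increasing mean residual life.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{IEEEproof}
The two comparisons follow as in the proof of Theorem~\ref{thm:main}, with $\St$ in place of $1/\mu$. The three cases are checked in Appendix~\ref{pf:order}.
\end{IEEEproof}
Since $Y_i(\xi)\ge\xi_i$, the age always lies between $T_1$ and the age of the single server queue. The average of the latter tends to $\EX{T_1}=\EX{X^2}/(2\EX{X})$ under Pareto service as $\alpha\downarrow1$~\cite[Theorem 4]{tkm}. The same limit thus holds for all speeds~\eqref{eq:speeds}. Theorem~\ref{thm:order} shows that the approach is monotone when $X$ has a non-increasing density.

\textbf{Age of Information vs Variability:} Recall that $S'$ exceeds $S$ in the convex order if $\EX{g(S)}\le\EX{g(S')}$ for all convex $g$. In the M/G/1 case this implies $\Aave_{S'}\le\Aave_S$~\cite{inoue}. It does so in the M/G/$\infty$ case too, where $\pr{A>t}=\exp(-\lambda\EX{(t-S)^+})$~\cite{inoue_inf}. The implication fails for every other number of servers.
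\begin{framed}
\begin{proposition}\label{prop:cx}
Consider the preemptive LCFS M/G/$c$ queue with $2\le c<\infty$. There are bounded service times $S$ and $S'$ such that $S'$ exceeds $S$ in the convex order and $\Aave_{S'}>\Aave_S$.
\end{proposition}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:cx}.
\end{IEEEproof}

\subsection{D/G/$c$ Queue}
With infinitely many identical servers, determinacy maximizes the average age for every renewal process~\cite[Theorem 7]{tkm}. This is not so with finitely many. For periodic generation, we can locate the threshold exactly.
\begin{framed}
\begin{theorem}\label{thm:periodic}
For the preemptive LCFS D/G/$c$ queue with $\rho<c<\infty$,
\begin{equation}\nonumber
\sup_{S:\,\EX{S}=1/\mu}\Aave_S=\frac1{2\lambda}+\frac1\mu\max\left\{1,\frac1{c-\rho}\right\}.
\end{equation}
Deterministic service attains the supremum if and only if $\rho\le c-1$.
\end{theorem}
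\end{framed}
\begin{IEEEproof}
Let $\tau=1/\lambda$. In this proof, number the packets forward in time, with generation times $Z_i$. Let $\Delta_i$ be the time from $Z_i$ to the first delivery of a packet $j\ge i$. The age $A(t)$ is the time since the latest generation, plus $\tau\sum_i\ind{Z_i\le t<Z_i+\Delta_i}$. Hence $\Aave=\tau/2+\EX{\Delta_0}$.

A packet keeps its server for a time $c\tau$, unless it finishes earlier. So $\Delta_0\le J\tau+S_J$, where $J$ is the first $j\ge0$ with $S_j\le c\tau$. Let $p=\pr{S>c\tau}$, which is at most $\rho/c<1$ by Markov's inequality. Then
\begin{equation}\nonumber
\EX{\Delta_0}\le\frac{p\tau+\EX{S\ind{S\le c\tau}}}{1-p}\le\frac{1/\mu-p(c-1)\tau}{1-p}.
\end{equation}
The last expression is monotone in $p$. It equals $1/\mu$ at $p=0$, and $1/(\mu(c-\rho))$ at $p=\rho/c$. This proves the upper bound.

Deterministic service gives $\Delta_0=1/\mu$. For the other value, take $b>c\tau$, and let $S=b$ with probability $p=1/(\mu b)$ and $S=0$ otherwise. A packet of size $b$ cannot finish until a fresher packet has been delivered. Hence $\Delta_0=J\tau$, and $\EX{\Delta_0}=p\tau/(1-p)$. This tends to $1/(\mu(c-\rho))$ as $b\downarrow c\tau$.
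\end{IEEEproof}

\section{Peak Age and Infinite Servers}
\label{sec:peak}
We now turn to peak age, under Poisson generation and with $c$ identical servers. We begin with an explicit expression.
\begin{framed}
\begin{lemma}\label{lem:peak}
For the preemptive LCFS M/G/$c$ queue with $1\le c\le\infty$,
\begin{equation}\nonumber
\Ap_S=\frac{1/\lambda+\EX{S\,w(S)}}{\EX{w(S)}},\qquad\text{where}\quad w(s)=e^{-\lambda s}\sum_{0\le k<c}\frac{(\lambda G_S(s))^k}{k!}.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Consider a packet of size $s$ generated at time $0$. Up to an event of probability zero, it is informative exactly when fewer than $c$ packets are generated in $(0,s)$ and none of them finishes by time $s$. Its delay is then $s$. Given that $k<c$ packets are generated in $(0,s)$, their unordered generation times are independent and uniform. Each is unfinished at time $s$ with probability $G_S(s)/s$. So the packet is informative with probability $w(s)$, and~\eqref{eq:peak} gives the result.
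\end{IEEEproof}
It follows that, for any number $P$, the difference $\Ap_S-P$ has the same sign as
\begin{equation}\label{eq:Theta}
\Theta_P(S)=1/\lambda+\EX{(S-P)\,w(S)}.
\end{equation}

\begin{framed}
\begin{theorem}\label{thm:peak_c}
Fix $\lambda$, $\mu$, and $1\le c\le\infty$. Deterministic service maximizes the peak age of the preemptive LCFS M/G/$c$ queue if and only if $c=1$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The case $c=1$ is~\cite[Theorem 5]{tkm}. Let $c\ge2$, $m=1/\mu$, and $P=\Ap_{\text{D}}$. Lemma~\ref{lem:peak} shows that $P>m$. Let $S=m\pm\delta$ with equal probabilities, so that $G_S(m-\delta)=m-\delta$ and $G_S(m+\delta)=m$. With $E(z)=\sum_{k<c}z^k/k!$ and $g(s)=(s-P)e^{-\lambda s}$, we have
\begin{equation}\nonumber
\Theta_P(S)=\frac1\lambda+\frac12\,g(m-\delta)E(\rho-\lambda\delta)+\frac12\,g(m+\delta)E(\rho).
\end{equation}
This vanishes at $\delta=0$. Its derivative there is $\frac\lambda2(P-m)e^{-\rho}E'(\rho)$, which is positive for $c\ge2$. Hence $\Ap_S>P$ for small $\delta>0$.
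\end{IEEEproof}
Intuitively, a little randomness lets a packet overtake one generated just before it. This removes a small peak, and so raises the average of the remaining peaks.

In particular, the inequality $\Ap\le\EX{X}+\EX{S}$ for infinitely many servers does not hold in general. It appears in the proof of~\cite[Theorem 7]{tkm}, though not in its statement. The next result gives the sharp bound for Poisson generation.
\begin{framed}
\begin{theorem}\label{thm:peak_inf}
For every $\rho>0$, there is a unique $d\in(0,1)$ such that
\begin{equation}\label{eq:d}
\rho=d\,e^{(1-d)/d^2}-d-2\ln\frac{1+d}{2d}.
\end{equation}
Put $P=d\,e^{(1-d)/d^2}$, $b=P-d$, and $C=d^2/(1+d)$. For the M/G/$\infty$ queue,
\begin{equation}\nonumber
\max_{S:\,\EX{S}=1/\mu}\Ap_S=\frac P\lambda=\frac1\mu+\frac1\lambda\left(d+2\ln\frac{1+d}{2d}\right).
\end{equation}
The maximum is attained only when $\lambda S$ has the distribution function
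\begin{equation}\nonumber
F_*(x)=\frac{2C}{(P-x)\left(1-C\ln\frac{P}{P-x}\right)},\qquad0\le x\le b.
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Rescale time so that $\lambda=1$ and $\EX{S}=\rho$. The right side of~\eqref{eq:d} is continuous in $d$, vanishes at $d=1$, and diverges as $d\downarrow0$. So a solution exists. We show that every solution gives the stated maximum. Uniqueness of $d$ then follows, because $\ln P$ has derivative $(d^2+d-2)/d^3<0$ on $(0,1)$.

\textbf{1. A variational form:} Write $F=F_S$ and $h(x)=\int_0^xF(s)\,ds=x-G_S(x)$. Then $w=e^{-h}$ and $h(x)\ge x-\rho$. The function $k(s)=(s-P)e^{-h(s)}$ vanishes at infinity, so $\EX{k(S)}=-\int_0^\infty k'F\,dx$. Also $\int_0^\infty Fe^{-h}\,dx=1$. With $y=e^{-h/2}$, equation~\eqref{eq:Theta} becomes
\begin{equation}\label{eq:var}
\Theta_P(S)=\int_0^\infty(x-P)F(x)^2e^{-h(x)}\,dx=4\int_0^\infty(x-P)\,y'(x)^2\,dx.
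\end{equation}
Here $y(0)=1$ and $y(x)\le e^{-(x-\rho)/2}$.

\textbf{2. The candidate:} Define
\begin{equation}\nonumber
y_*(x)=\begin{cases}1-C\ln\dfrac{P}{P-x},&0\le x\le b,\\[1ex]e^{-(x-\rho)/2},&x\ge b.\end{cases}
\end{equation}
By the definition of $P$ and by~\eqref{eq:d}, both expressions equal $2d/(1+d)$ at $x=b$. Both have derivative $-d/(1+d)$ there. On $[0,b]$, the function $-2y_*'/y_*=F_*$ is positive and increases to $1$. Thus $F_*$ is a distribution function on $[0,b]$, with an atom at $0$, and $y_*$ is its associated function $y$. Its mean is $b+2\ln y_*(b)=\rho$. Splitting~\eqref{eq:var} at $b$, the value of $\Theta_P$ for $F_*$ is
\begin{equation}\nonumber
-4C^2\ln\frac Pd+y_*(b)^2(1-d)=0.
\end{equation}
The peak age under $F_*$ is therefore $P$.

\textbf{3. Optimality:} Take any $F$ with mean $\rho$, and split~\eqref{eq:var} at $P$. Since $F\le1$,
\begin{equation}\label{eq:tail}
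\int_P^\infty(x-P)F^2e^{-h}\,dx\le\int_P^\infty(x-P)Fe^{-h}\,dx=\int_P^\infty e^{-h}\,dx\le e^{\rho-P},
\end{equation}
with equality for $F_*$. On $[0,P]$, put $z=y-y_*$ and $\eta(x)=(P-x)y_*'(x)$. We have $z(0)=0$ and $\eta(P)=0$, so integration by parts gives
\begin{equation}\label{eq:head}
\int_0^P(P-x)\left(y'^2-y_*'^2\right)dx=\int_0^P(P-x)z'^2\,dx-2\int_0^P\eta'z\,dx.
\end{equation}
The function $\eta$ is constant on $[0,b]$. On $[b,P]$ it is increasing, and $z\le0$ there. Hence~\eqref{eq:head} is non-negative. Together with~\eqref{eq:tail}, this shows that $\Theta_P(S)\le0$, that is, $\Ap_S\le P$. Equality forces $z=0$ on $[0,P]$, and therefore $F=F_*$.
\end{IEEEproof}

Expanding~\eqref{eq:d} at $d=1$ gives $\rho\sim\frac34(1-d)^2$ and $P-1\sim\frac32(1-d)^2$. As $d\downarrow0$, we have $\ln\rho\sim d^{-2}$. The worst case peak age is thus
\begin{equation}\nonumber
\frac1\lambda+\frac{2+o(1)}\mu\quad\text{as }\rho\to0,\qquad\frac1\mu+\frac{\ln\ln\rho-\ln4+o(1)}\lambda\quad\text{as }\rho\to\infty.
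\end{equation}
Deterministic service gives $1/\lambda+1/\mu$ at every load.

The best case is simpler. Lemma~\ref{lem:peak} gives $\Ap_S\ge1/\lambda$ for every $c$. Suppose that $S\to0$ in probability, as it does along the Pareto, log-normal, and Weibull families of~\cite{tkm}. Eventually $F_S(1/\lambda)\ge1/2$, and then $e^{-\lambda s}\le w(s)\le e^{-(\lambda s-1)^+/2}$. Bounded convergence gives $\EX{w(S)}\to1$ and $\EX{S\,w(S)}\to0$. The infimum of the peak age is therefore $1/\lambda$.

\section{Conclusion}
\label{sec:conclusion}
We studied the worst service time distribution, at a fixed mean, in preemptive LCFS queues with any number of servers. Determinacy is the worst case for the whole age distribution under Poisson generation. It is the worst case for the average age under any non-increasing inter-generation density. We also found the exact worst case for the average age of the D/G/$c$ queue with $\rho<c$, and for the peak age of the M/G/$\infty$ queue. The worst distribution remains open for general renewal generation with finitely many servers, and for peak age when $2\le c<\infty$.

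\appendices

\section{The Three Cases of Theorem~\ref{thm:order}}
\label{pf:order}
\textbf{1. Pareto Service:} Let $S$ be Pareto with shape $\alpha$, and put $z=1-\mu G_S(s)\in(0,1]$. For $s\ge\theta$ we have $z=(\theta/s)^{\alpha-1}/\alpha$, and for $s\le\theta$ we have $z\ge1/\alpha$. Hence
\begin{equation}\nonumber
\Fb_S(s)=g_\alpha(z),\qquad g_\alpha(z)=\min\left\{1,(\alpha z)^{\alpha/(\alpha-1)}\right\}.
\end{equation}
Let $\St$ have shape $\widetilde\alpha>\alpha$, and set $\psi=G_{\St}^{-1}\circ G_S$. Then $\psi(0)=0$ and $\psi'(s)=g_\alpha(z)/g_{\widetilde\alpha}(z)$. The derivative of $\ln g_\alpha$ with respect to $\ln z$ is $\frac{\alpha}{\alpha-1}\ind{z<1/\alpha}$ almost everywhere, and this is non-increasing in $\alpha$. So $g_\alpha/g_{\widetilde\alpha}$ is non-decreasing in $z$, and it equals $1$ at $z=1$. Since $z$ decreases with $s$, the derivative $\psi'$ is non-increasing and at most $1$. Thus $\St\preceq S$.

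\textbf{2. Monotone Mean Residual Life:} Let $V>0$ have mean $1/\mu$, and let $U$ be exponential with the same mean. On the interval where $\Fb_V>0$, define $\chi(y)=-\frac1\mu\ln(1-\mu G_V(y))$. This is an increasing bijection onto $[0,\infty)$, and $G_V=G_U\circ\chi$. Its right derivative is
\begin{equation}\nonumber
\chi'(y)=\frac{1}{\mu\,\EX{V-y\mid V>y}},\qquad\chi'(0)=1.
\end{equation}
If the mean residual life is non-decreasing, then $V$ is unbounded, $\chi$ is concave, and $\chi(y)\le y$. So $U\preceq V$, with $\psi=\chi$. If it is non-increasing, then $\chi$ is convex and $\chi(y)\ge y$. So $V\preceq U$, with $\psi=\chi^{-1}$.

\section{Proof of Proposition~\ref{prop:cx}}
\label{pf:cx}
Rescale time so that $\lambda=1$. Let $B=1/2$, and let $B'$ be $0$ or $1$ with equal probabilities. Let $S$ equal $B$ with probability $q\in(0,1)$, and a constant $b$ otherwise. Define $S'$ in the same way from $B'$. Then $S'$ exceeds $S$ in the convex order.

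As $b\uparrow\infty$, we have $\Fb_S(y)\uparrow1-qF_B(y)$. By~\eqref{eq:series} and monotone convergence, $q\Aave_S$ tends to
\begin{equation}\nonumber
L_B(q)=q\sum_{n\ge0}\EX{\prod_{i=1}^n\big(1-qF_B(Y_i(\xi))\big)}=\int_0^\infty\EX{\prod_{i=1}^{\lfloor t/q\rfloor}\big(1-qF_B(Y_i(\xi))\big)}dt.
\end{equation}
The sequence $(Y_i(\xi))_{i\ge c}$ is stationary and ergodic. Its terms are distributed as an Erlang random variable $Y$ with $c$ phases of unit rate. So the product in the integrand tends almost surely to $\exp(-t\,\pr{B\le Y})$ as $q\downarrow0$. Since $Y_i(\xi)\ge\xi_i$, the integrand is at most $e^{-\gamma(t-1)}$, where $\gamma=\EX{F_B(\xi_1)}>0$. Dominated convergence gives $L_B(q)\to1/\pr{B\le Y}$. The same argument applies to $B'$.

For $c\ge2$, the density of $Y$ is strictly increasing on $(0,1)$. Therefore
\begin{equation}\nonumber
\pr{Y<B}=\pr{Y<1/2}<\tfrac12\,\pr{Y<1}=\pr{Y<B'}.
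\end{equation}
It follows that $L_{B'}(q)>L_B(q)$ for small $q$. For such a $q$, we have $\Aave_{S'}>\Aave_S$ once $b$ is large enough.

\end{document}
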